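\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dat}{\text{DA}_2}
\newcommand{\edge}[1]{\overset{#1}\to}
\newcommand{\lev}{\operatorname{lev}}
\begin{document}
\title{The depth at which satisfiability becomes undecidable
in the algebra of binary relations with union, composition, and difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study expressions formed from binary relation names by union,
composition, and set difference, evaluated on acyclic graphs of
depth at most $d$, that is, with no walk of more than $d$ edges.
The number of relation names is not bounded. We show that
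satisfiability on such graphs, finite or unrestricted, is decidable
if and only if $d \leq 5$. Up to depth five every satisfiable
expression has a finite model; the problem is NP-complete at depths
one and two, and EXPTIME-complete at depths three to five. At
depth six it is undecidable even when difference is nested only
once. The same threshold governs the representability of finite
nilpotent algebras with these operators.
\end{abstract}

\section{Introduction}

Tarski's calculus of binary relations \cite{tarski,tg} is both a
classical subject of algebraic logic and a core language for
querying graph databases. Its satisfiability problem is
undecidable, and much effort has gone into finding out how little
of the calculus is needed for this. Union, composition, and
complement suffice \cite{agn}, even over one relation name
\cite{nakamura}. Tan, Van den Bussche, and Zhang \cite{tvz}
introduced the Downward Algebra (DA), which has union, intersection,
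composition, and set difference, but neither complement nor inverse.
They proved finite satisfiability undecidable already for the
fragment $\dat$, in which difference is nested at most once.

A DA expression can only move down the edges of a graph. In this
paper we ask how far down it must be able to go before
undecidability sets in. Call the length of the longest walk in a
graph its \emph{depth}. The reduction of \cite{tvz} writes a word
along a walk, so it needs graphs of unbounded depth. Many
databases, however, are wide and shallow: if the schema is acyclic,
it bounds the depth of every instance. The question is peculiar to
a downward language. With inverse, each edge can be replaced by two
edges pointing to a new node, and depth one is as hard as the
general case.

One might expect any bound on the depth to make DA decidable. This
turns out to be true only for small bounds. We obtain the following
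classification, in which the vocabulary is part of the input.
\begin{center}
\begin{tabular}{lll}
depth bound & (finite) satisfiability & finite model property \\ \hline
$1,2$ & NP-complete & yes \\
$3,4,5$ & EXPTIME-complete & yes \\
$6$ or more & undecidable & no
\end{tabular}
\end{center}
Since $e_1$ is contained in $e_2$ exactly when $e_1-e_2$ is
unsatisfiable, query containment has the same threshold. The lower
bounds hold for $\dat$. Our reduction also shows that unrestricted
satisfiability of DA, with no bound on the depth, is undecidable;
this was left open in \cite{tvz}.

We then determine how the threshold depends on the operators. Each
of the two projections, when added to DA, lowers it by exactly one.
Removing intersection from $\dat$ makes it disappear: satisfiability
is then decidable at every bounded depth.

Our results also bear on interval logics and on representation
theory. Composition is the `chop' modality of interval temporal
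logic, which is undecidable over linear orders \cite{hms,mms}.
There, too, long chains are essential, as a linear order of bounded
depth has bounded size. Downward fragments of the calculus have been
compared on trees \cite{hellings}, where two nodes are joined by at
most one walk. Representability of finite algebras by binary
relations is undecidable in many signatures without inverse
\cite{hj,neuzerling,hjs}. Those proofs encode partial groups in
algebras with nonzero idempotents. We show that, for the operators
of DA, representability remains undecidable when all products of
seven elements are zero. When all products of six elements are zero,
it is decidable and implies representability on a finite set. We
know of no earlier work that takes depth as the parameter in any of
these problems.

Section~\ref{secdef} gives the definitions.
Section~\ref{secdomino} proves undecidability at depth six, and
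Section~\ref{secfive} decidability up to depth five.
Section~\ref{secmain} completes the classification.
Section~\ref{secops} varies the operators, and Section~\ref{secrep}
treats representability. We conclude in Section~\ref{secconcl}.

\section{Satisfiability at bounded depth} \label{secdef}

We use the notation of \cite{tvz}. The DA expressions over a finite
vocabulary $\Gamma$ are generated by
$$ e ::= a \mid e \cup e \mid e \cap e \mid e - e \mid e \cdot e
\qquad (a \in \Gamma), $$
and we usually drop the dot. A \emph{structure} $I$ interprets each
$a \in \Gamma$ by a binary relation $a^I$, which may be infinite.
We write $u \edge a v$ for $(u,v) \in a^I$; the \emph{nodes} of $I$
are the endpoints of these edges. The relation $e(I)$ is obtained by
reading the operators as union, intersection, set difference, and
composition. Inside an expression, $\Gamma$ abbreviates the union of
all relation names.

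The \emph{degree} of an expression is the largest number of
difference operators on a branch of its syntax tree. The fragment
$\dat$ consists of the expressions of degree at most two.
Intersection is definable by $f \cap g = f-(f-g)$, at the price of a
higher degree.

A structure has \emph{depth at most $d$} if no directed walk in it
has more than $d$ edges, whatever their labels. Throughout, $d \geq
1$. An expression $e$ is \emph{(finitely) satisfiable} if $e(I)\neq
\emptyset$ for some (finite) structure $I$, which we call a
\emph{model} of $e$. It is \emph{(finitely) satisfiable at depth
$d$} if moreover $I$ can be chosen of depth at most $d$.

Every pair in $e(I)$ is joined by a nonempty walk. For such a pair
$(x,y)$, let $I[x,y]$ be the substructure induced by the nodes on
walks from $x$ to $y$. It contains every node between two of its
nodes, so induction on $f$ gives:

\begin{lemma} \label{local}
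For all nodes $u,v$ of $I[x,y]$ and every expression $f$, we have
$(u,v) \in f(I)$ if and only if $(u,v) \in f(I[x,y])$.
\end{lemma}

\begin{example} \label{zigzag}
A bound on the depth does not stop an expression from asking for
one witness after another. Suppose that $(x,y)$ belongs to
$$ \alpha p \omega - \bigl( \alpha(p\omega - q\omega) \cup
(\alpha q - \alpha p)\omega \bigr). $$
There are edges $x \edge\alpha z_0 \edge p u_0 \edge\omega y$. The
first subtracted term yields edges $z_0 \edge q u_1 \edge\omega y$,
and the second then yields $x \edge\alpha z_1 \edge p u_1$.
Repeating the argument produces an endless, possibly periodic,
zigzag
$$ u_0 \overset p\leftarrow z_0 \edge q u_1 \overset p\leftarrow z_1
\edge q u_2 \overset p\leftarrow \cdots $$
between $x$ and $y$. All of this fits in depth three. \qed
\end{example}

\begin{remark} \label{homog}
Depth has a syntactic counterpart. Give relation names length one,
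and let lengths add up under composition. Call an expression
\emph{homogeneous} if the two operands of every union, intersection,
and difference have the same length, which is then also the length
of the result. A homogeneous expression of length $d$ is (finitely)
satisfiable if and only if it is so at depth $d$. Indeed, given $I$,
let $I'$ have an edge $(u,i) \edge a (v,i+1)$ whenever $u \edge a v$
and $0 \leq i<d$. By induction, a subexpression $f$ of length $h$
satisfies
$$ f(I') = \{((u,i),(v,i+h)) \mid (u,v) \in f(I),\ 0 \leq i \leq d-h\}. $$
Our results therefore also classify ordinary satisfiability of
homogeneous expressions by their length. \qed
\end{remark}

\section{Reduction from the domino problem} \label{secdomino}

A \emph{domino system} $D=(T,H,V)$ consists of a finite nonempty set
$T$ of tiles and relations $H,V \subseteq T \times T$. A
\emph{tiling} is a map $\theta : \mathbb Z^2 \to T$ with
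$(\theta(i,j),\theta(i+1,j)) \in H$ and $(\theta(i,j),\theta(i,j+1))
\in V$ for all $i,j$. It is \emph{periodic} if it factors through
$(\mathbb Z/N\mathbb Z)^2$ for some $N \geq 1$. By compactness, a
tiling exists as soon as $\mathbb N^2$ can be tiled. We use the
theorem of Berger, Gurevich, and Koryakov: no decidable set contains
all systems with a periodic tiling and excludes all systems without
a tiling \cite{berger,gk}. Moreover, some system has a tiling but no
periodic one \cite{berger}.

The idea is to put two copies of Example~\ref{zigzag} in series.
Every node of the first zigzag then reaches every node of the
second, so DA can speak about their product, which is a grid.
Placing tiles on pairs of elements goes back to \cite{kmw}, and the
use of $\alpha$ and $\omega$ to anchor constraints is taken from
\cite{tvz}. Over the vocabulary $T \cup \{\alpha,\omega,p,q,c\}$,
let $e_D = \varphi_0 - (\varphi_1 \cup \dots \cup \varphi_7)$, where
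\begin{align*}
\varphi_0 &= \alpha p\,cc\,p\omega &
\varphi_4 &= \alpha p\,cc\,(q\omega - p\omega) \\
\varphi_1 &= \alpha\,(pc-qc)\,cp\omega &
\varphi_5 &= \alpha p\,\bigl(cc - \textstyle\bigcup_{t \in T} tt\bigr)\,p\omega \\
\varphi_2 &= (\alpha q - \alpha p)\,cc\,p\omega &
\varphi_6 &= \textstyle\bigcup_{(s,t) \in T^2 - H} \alpha\,(pss \cap qtt)\,p\omega \\
\varphi_3 &= \alpha pc\,(cp-cq)\,\omega &
\varphi_7 &= \textstyle\bigcup_{(s,t) \in T^2 - V} \alpha p\,(ssp \cap ttq)\,\omega .
\end{align*}
Empty unions are left out. Note that $e_D$ is a homogeneous $\dat$
expression of length six.

\begin{proposition} \label{domino}
$D$ has a tiling if and only if $e_D$ is satisfiable, and $D$ has a
periodic tiling if and only if $e_D$ is finitely satisfiable. In
both cases the model can be taken of depth six.
\end{proposition}
\begin{proof}
For the only-if directions, let $\theta$ be a tiling. Let $i$ and
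$j$ range over $\mathbb Z$, or over $\mathbb Z/N\mathbb Z$ in the
periodic case. The structure $I_\theta$ has the following edges,
where differently named nodes are distinct:
\begin{gather*}
x \edge\alpha z_i \edge p u_i \edge c m \edge c v_j \edge p w_j
\edge\omega y, \\
z_i \edge q u_{i+1}, \qquad v_{j+1} \edge q w_j, \qquad
u_i \edge t m_{ij} \edge t v_j \quad \text{for } t = \theta(i,j).
\end{gather*}
It has depth six, and $(x,y) \in \varphi_0$. In $I_\theta$ we have
$pc=qc$, $\alpha q=\alpha p$, $cp=cq$, and $q\omega=p\omega$.
Further, $cc$ consists of all pairs $(u_i,v_j)$, and $tt$ of those
with $\theta(i,j)=t$. Hence $\varphi_1,\dots,\varphi_5$ are empty. A
pair in $pss \cap qtt$ has the form $(z_i,v_j)$ with $s=\theta(i,j)$
and $t=\theta(i+1,j)$. A pair in $ssp \cap ttq$ has the form
$(u_i,w_j)$ with $s=\theta(i,j)$ and $t=\theta(i,j+1)$. So
$\varphi_6$ and $\varphi_7$ are empty too, and $(x,y) \in
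e_D(I_\theta)$.

For the if-directions, let $(x,y) \in e_D(I)$ for an arbitrary
structure $I$. Using $\varphi_0$, fix a node $m$ with $(x,m) \in
\alpha pc$ and $(m,y) \in cp\omega$. Call $u$ a \emph{row} if $(x,u)
\in \alpha p$ and $u \edge c m$. Call $v$ a \emph{column} if $m
\edge c v$ and $(v,y) \in p\omega$. There is at least one of each.

For a row $u$, choose $z_u$ with $x \edge\alpha z_u \edge p u$. As
$(x,y) \notin \varphi_1$, there is a node $\sigma(u)$ with $z_u
\edge q \sigma(u) \edge c m$. As $(x,y) \notin \varphi_2$, this node
is a row. Likewise, for a column $v$, choose $w_v$ with $v \edge p
w_v \edge\omega y$. Then $\varphi_3$ and $\varphi_4$ give a column
$\rho(v)$ with $\rho(v) \edge q w_v$.

By $\varphi_5$ we can choose, for every row $u$ and column $v$, a
tile $t=t(u,v)$ with $(u,v) \in tt$. If $s=t(u,v)$ and
$t=t(\sigma(u),v)$, then $(z_u,v) \in pss \cap qtt$, so $(s,t) \in
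H$ by $\varphi_6$. If $s=t(u,v)$ and $t=t(u,\rho(v))$, then $(u,w_v)
\in ssp \cap ttq$, so $(s,t) \in V$ by $\varphi_7$. Thus $(i,j)
\mapsto t(\sigma^i(u),\rho^j(v))$ tiles $\mathbb N^2$, for any row
$u$ and column $v$. When $I$ is finite, we take $u$ on a cycle of
$\sigma$ and $v$ on a cycle of $\rho$, and obtain a periodic tiling.
\end{proof}

\section{Finite models up to depth five} \label{secfive}

At depth five there is no room for two zigzags in series. We show
that nothing can take their place. Fix $d \leq 5$ and an expression
$e$. Let $S$ be the set of subexpressions of $e$, let $n=|S|$, and
let $\Lambda = 2^S \cup \{*\}$.

A \emph{diagram} is a set of elements with the following data. Each
element $u$ has a level $\lev u \in \{0,\dots,d-1\} \cup \{5\}$.
There is exactly one element $\bot$ of level $0$, and exactly one
element $\top$ of level $5$. Each pair with $\lev u < \lev v$ has a
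label $\lambda(u,v) \in \Lambda$, and we write $u<v$ if this label
is not $*$. A diagram is a \emph{network} if:
\begin{itemize}
\item[(N1)] $<$ is transitive, with least element $\bot$ and
greatest element $\top$, and $e \in \lambda(\bot,\top)$;
\item[(N2)] for $u<v$, the label $\lambda(u,v)$ contains a
subexpression $f \cup g$ iff it contains $f$ or $g$; it contains $f
\cap g$ iff it contains both; and it contains $f-g$ iff it contains
$f$ but not $g$;
\item[(N3)] if $u<w<v$, $f \in \lambda(u,w)$, $g \in \lambda(w,v)$,
and $fg \in S$, then $fg \in \lambda(u,v)$.
\end{itemize}
Subsets of diagrams are always understood to contain $\bot$ and
$\top$, and to inherit levels and labels. So a subset of a network
is a network.

A \emph{demand} is a triple $(u,v,fg)$ with $u<v$ and $fg \in
\lambda(u,v)$. A \emph{witness} for it is an element $w$ as in (N3).
A network is \emph{saturated} if all its demands have witnesses.

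\begin{lemma} \label{network}
If $e$ is satisfiable at depth $d$, then there is a saturated
network. Conversely, a saturated network $N$ yields a model of $e$
of depth at most $d$ whose nodes belong to $N$.
\end{lemma}
\begin{proof}
Let $(x,y) \in e(I)$ with $I$ of depth at most $d$. By
Lemma~\ref{local} we may assume $I=I[x,y]$. Give $y$ level $5$. Let
the level of any other node be the length of the longest walk from
$x$ to it. Label $(u,v)$ by $\{f \in S \mid (u,v) \in f(I)\}$ if
there is a walk from $u$ to $v$, and by $*$ otherwise. This is a
saturated network.

Conversely, given $N$, put $R_f = \{(u,v) \mid u<v,\ f \in
\lambda(u,v)\}$ and $a^I=R_a$. Then $f(I)=R_f$ for all $f \in S$ by
induction. For composition, one inclusion is (N1) and (N3), and the
other is saturation. So $(\bot,\top) \in e(I)$. The depth is at most
$d$ because there are only $d+1$ levels.
\end{proof}

We approximate saturated networks by their small pieces, in the
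manner of Maddux's relational bases \cite{maddux,hh}. Put $k=3n+7$.
A \emph{basis} is a nonempty class $\mathcal F$ of networks with at
most $k$ elements, closed under isomorphisms and subsets, with the
following property. If $N \in \mathcal F$ has fewer than $k$
elements, then each demand of $N$ has a witness in some extension of
$N$ in $\mathcal F$. The subsets of size at most $k$ of a saturated
network, with their isomorphic copies, form a basis.

Our task is to go back from a basis to a saturated network. We first
place the pieces in one finite diagram, adapting the valuation
functions of Hubi\v cka, Kone\v cn\'y, and Ne\v set\v ril \cite{hkn}.

\begin{lemma} \label{good}
If a basis exists, then there are a diagram $U$ with $2^{O(n^2)}$
elements and a nonempty family of subsets of $U$, called \emph{good},
such that:
\begin{enumerate}
\item good sets are networks, and their subsets are good;
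\item if $X$ is good and $|X|<k$, then each demand of $X$ has a
witness $w \in U$ for which $X \cup \{w\}$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal F$ be a basis and $N_0 \in \mathcal F$. Identify
$\Lambda$ with a cyclic group, written additively. Each element $u$
of $U$ will have a color $c_u \in \{1,\dots,k\}$ and a table $t_u :
\{1,\dots,k\} \to \Lambda$. The element $\bot$ has color $1$, and
its table is constantly the label of $(\bot,\top)$ in $N_0$. The
element $\top$ has color $2$ and the zero table. There is one further
element for each combination of a level in $\{1,\dots,d-1\}$, a
color, and a table. So $|U| \leq 2+4k|\Lambda|^k = 2^{O(n^2)}$. For
$\lev u<\lev v$ define
$$ \lambda(u,v) = t_u(c_v) + t_v(c_u). $$

Call $X \subseteq U$ good if its elements have distinct colors and
$X \in \mathcal F$. Then $\{\bot,\top\}$ is good, and the first
property holds. For the second, suppose the demand has no witness in
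$X$. It then has a witness $w'$ in some network $X \cup \{w'\} \in
\mathcal F$. Pick a color $c$ not used in $X$. As the colors in $X$
are distinct, we can pick a table $t$ such that $t(c_u)+t_u(c)$ is
the label between $u$ and $w'$, for every $u \in X$ with $\lev u
\neq \lev w'$. Let $w \in U$ have level $\lev w'$, color $c$, and
table $t$. Then $X \cup \{w\}$ is isomorphic over $X$ to $X \cup
\{w'\}$, as required.
\end{proof}

The diagram $U$ need not be a network, since a chain $u<w<v$ need
not lie in a good set. Here the bound on the depth comes in. Unless
such a chain uses $\bot$ or $\top$, its middle element has level $2$
or $3$. An element of level $2$ needs only a few elements below it,
and an element of level $3$ needs only a few above it. We will
therefore split these elements into copies, each of which fixes
those few neighbors in advance.

\begin{proposition} \label{finite}
If a basis exists, then there is a saturated network with
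$2^{O(n^3)}$ elements.
\end{proposition}
\begin{proof}
Take $U$ from Lemma~\ref{good}. A \emph{point} is a pair $(u,A)$,
where $A$ is a good set of at most $n+4$ elements, $u \in A$, and:
\begin{itemize}
\item[(P1)] if $\lev u \notin \{2,3\}$, then $A=\{\bot,u,\top\}$;
\item[(P2)] if $\lev u=2$, then $A$ contains a witness for every
demand $(\bot,u,fg)$;
\item[(P3)] if $\lev u=3$, then $A$ contains a witness for every
demand $(u,\top,fg)$.
\end{itemize}
There are $|U|^{O(n)}=2^{O(n^3)}$ points. The level of $(u,A)$ is
that of $u$. Write $(u,A) \prec (v,B)$ if:
\begin{itemize}
\item[(O1)] $u<v$ and $A \cup B$ is good;
\item[(O2)] if $\lev u=1$ and $\lev v=2$, then $u \in B$;
\item[(O3)] if $\lev u=3$ and $\lev v=4$, then $v \in A$.
\end{itemize}
Label such a pair by $\lambda(u,v)$, and all other pairs of
increasing level by $*$. We show that the resulting diagram is a
saturated network.

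We first claim that $(u,A) \prec (w,C) \prec (v,B)$ implies $A
\subseteq C$ or $B \subseteq C$. If $u=\bot$ or $v=\top$, this
follows from (P1). Otherwise $1 \leq \lev u<\lev w<\lev v \leq 4$.
If $\lev w=2$, then $\lev u=1$, and $A \subseteq C$ by (P1) and
(O2). If $\lev w=3$, then $\lev v=4$, and $B \subseteq C$ by (P1)
and (O3). This proves the claim.

For such a chain, $A \cup B \cup C$ thus equals $B \cup C$ or $A
\cup C$. It is therefore good, and so a network. It follows that
$u<v$, that $A \cup B$ is good, and that (N3) holds for the chain.
Conditions (O2) and (O3) are void for $(u,A)$ and $(v,B)$, whose
levels differ by at least two. Hence $\prec$ is transitive. The only
points of levels $0$ and $5$ are $(\bot,\{\bot,\top\})$ and
$(\top,\{\bot,\top\})$, and they are least and greatest. The
remaining parts of (N1) and (N2) are inherited from the good sets.

For saturation, let $(u,A) \prec (v,B)$ and $fg \in \lambda(u,v)$.
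The good set $A \cup B$ has at most $2n+6$ elements. Choose a
witness $w$ for $(u,v,fg)$ as follows. If $u=\bot$ and $\lev v=2$,
take $w \in B$ by (P2). If $\lev u=3$ and $v=\top$, take $w \in A$
by (P3). Otherwise apply Lemma~\ref{good} to $A \cup B$. In each
case $X=A \cup B \cup \{w\}$ is good. It suffices to find a point
$(w,C)$ with $(u,A) \prec (w,C) \prec (v,B)$.
\begin{itemize}
\item If $\lev w=1$, take $C=\{\bot,w,\top\}$. Then (O1) holds for
both pairs, as $C \subseteq X$. Since $u=\bot$, our choice of $w$
ensures (O2).
\item If $\lev w=2$, apply Lemma~\ref{good} at most $n$ times, to
extend $X$ to a good set $Y$ containing a witness for every demand
$(\bot,w,f'g')$. This is possible because $|X|+n \leq k$. Let $C$
consist of $\bot,u,w,\top$ and one witness for each of these demands.
Then $(w,C)$ is a point. Condition (O1) holds for both pairs because
$Y$ is good, and (O2) holds because $u \in C$.
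\item Levels $4$ and $3$ are symmetric to levels $1$ and $2$, with
$v$, $\top$, (P3), and (O3) in place of $u$, $\bot$, (P2), and (O2).
\qedhere
\end{itemize}
\end{proof}

\begin{proposition} \label{upper}
For $d \leq 5$, satisfiability at depth $d$ is in EXPTIME. An
expression with $n$ subexpressions that is satisfiable at depth $d$
has a model of depth at most $d$ with $2^{O(n^3)}$ nodes.
\end{proposition}
\begin{proof}
By Lemma~\ref{network} and Proposition~\ref{finite}, $e$ is
satisfiable at depth $d$ iff a basis exists, and the size bound
follows. We test for a basis by elimination, as in \cite{pratt}.
List the $2^{O(n^3)}$ isomorphism types of networks with at most $k$
elements. Repeatedly delete a network if one of its subsets has been
deleted, or if it has fewer than $k$ elements and a demand that is
witnessed in no surviving extension. No member of a basis is ever
deleted, and the final survivors, if any, form a basis. The
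procedure takes time $2^{O(n^3)}$.
\end{proof}

\section{The complexity at each depth} \label{secmain}

We can now state and prove our main result.

\begin{theorem} \label{main}
Fix $d$, and let the vocabulary be part of the input. For $d \leq
5$, finite and unrestricted satisfiability of DA expressions at
depth $d$ coincide. The problem is NP-complete for $d \leq 2$ and
EXPTIME-complete for $3 \leq d \leq 5$. For $d \geq 6$, the two
problems differ and both are undecidable. All lower bounds hold for
homogeneous $\dat$ expressions of length $d$.
\end{theorem}
\begin{proof}
Composing a homogeneous expression with a new relation name adds one
to its length, and changes neither its degree nor its (finite)
satisfiability. By Remark~\ref{homog}, it thus suffices to prove the
lower bounds for $d=1,3,6$. Proposition~\ref{domino} and the quoted
results on tilings give all claims for $d \geq 6$.
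Proposition~\ref{upper} gives finite models and the EXPTIME bound.

Let $d \leq 2$ and $(x,y) \in e(I)$. In $I[x,y]$, no pair other than
$(x,y)$ belongs to a composition. Keeping $x$, $y$, and one
intermediate node for each composition in $e$ that contains $(x,y)$,
we get a model with linearly many nodes. So the problem is in NP.
For hardness at $d=1$, take a propositional formula in conjunctive
normal form, and view its variables as relation names. Replace
$\wedge$, $\vee$, and $\neg b$ by $\cap$, $\cup$, and $a-b$, where
$a$ is new. The result is satisfiable iff the formula is.

For hardness at $d=3$ we use global satisfiability in the modal
logic K, which is EXPTIME-complete \cite{chenlin}. It asks whether a
formula $\psi$, which we take in negation normal form, is true at
all worlds of some nonempty Kripke model. Introduce relation names
$r,s,t$, and a name $[\chi]$ for every subformula $\chi$ of $\psi$.
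Put $E=r \cup s \cup t$ and $W=[\psi]$. Form the following
expressions for all subformulas of the indicated shapes, where $P$
is a propositional variable:
\begin{gather*}
([P] \cap [\neg P])\,EW, \\
([\chi \wedge \chi'] - ([\chi] \cap [\chi']))\,EW, \qquad
([\chi \vee \chi'] - ([\chi] \cup [\chi']))\,EW, \\
[\Box\chi]\,r\,(W-[\chi]), \qquad
[\Diamond\chi]\,\bigl(EW - r(W \cap [\chi])\bigr).
\end{gather*}
Add their mirror images, obtained by reversing all compositions and
exchanging $r$ with $s$. Let $e_\psi$ be $WEW$ minus the union of
all these expressions. It is homogeneous of length three and has
degree at most two.

Suppose $\psi$ holds throughout a Kripke model. Take nodes $x$, $y$,
and two copies $w_1,w_2$ of each world $w$. Put $x \edge{[\chi]}
w_1$ and $w_2 \edge{[\chi]} y$ when $\chi$ is true at $w$. Put $w_1
\edge r w'_2$ and $w'_1 \edge s w_2$ when $w$ sees $w'$. Put $w_1
\edge t w'_2$ for all $w,w'$. Then $(x,y) \in WEW$, and the truth
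conditions of the connectives exclude $(x,y)$ from each subtracted
term.

Conversely, let $(x,y) \in e_\psi(I)$. Take a world $u_1$ for every
node $u$ with $(x,u) \in W$ and $(u,y) \in EW$. Take a world $v_2$
for every node $v$ with $(x,v) \in WE$ and $(v,y) \in W$. There is
at least one world. Let $u_1$ see $v_2$ if $u \edge r v$, and let
$v_2$ see $u_1$ if $u \edge s v$. Say that $u_1$ \emph{carries}
$\chi$ if $(x,u) \in [\chi]$, and that $v_2$ carries $\chi$ if
$(v,y) \in [\chi]$. Make a variable true where it is carried.

By induction, each subformula is true wherever it is carried. The
five displayed expressions give the five cases for the worlds $u_1$,
and their mirror images those for the worlds $v_2$. For instance, if
$u_1$ carries $\Diamond\chi$, there is an edge $u \edge r v$ with
$(v,y) \in W \cap [\chi]$. Then $v_2$ is a world, is seen by $u_1$,
and carries $\chi$. As all worlds carry $\psi$, we are done.
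\end{proof}

\section{Adding and removing operators} \label{secops}

The \emph{projections} of an expression $f$ are defined by
\begin{align*}
\pi_1(f)(I) &= \{(u,u) \mid \exists v : (u,v) \in f(I)\}, \\
\pi_2(f)(I) &= \{(v,v) \mid \exists u : (u,v) \in f(I)\}.
\end{align*}
The first is the diamond of dynamic logic. Each of them can do the
work of one of the two end nodes of a model, and no more than that.

\begin{theorem} \label{proj}
Extend DA with $j \in \{1,2\}$ of the projections, and let the
vocabulary be part of the input. If $d+j \leq 5$, finite and
unrestricted satisfiability at depth $d$ coincide and are in
EXPTIME. If $d+j \geq 6$, both are undecidable.
\end{theorem}
\begin{proof}
By symmetry, assume that the projection is $\pi_1$ when $j=1$.

We begin with undecidability. Obtain $\varphi'_i$ from $\varphi_i$
by deleting $\omega$, except that $\varphi'_4 = \alpha
pcc(\pi_1(q)-\pi_1(p))$. For $j=1$ we use
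$$ \pi_1(\varphi'_0) - \pi_1(\varphi'_1 \cup \dots \cup \varphi'_7). $$
The structure $I_\theta$ without $y$ is a model of depth five.
Conversely, any model becomes a model of $e_D$ when we add
$\omega$-edges from all its nodes to a new node.

For $j=2$, obtain $\varphi''_i$ from $\varphi'_i$ by deleting
$\alpha$, except that $\varphi''_2 = q(\pi_2(q)-\pi_2(p))ccp$. We use
$$ \pi_2(pc)\,\pi_1(cp) - \pi_2\bigl(\pi_1(\varphi''_1 \cup \dots
\cup \varphi''_7)\,(p \cup q)\,c\bigr). $$
The structure $I_\theta$ without $x$ and $y$ is a model of depth
four. Conversely, let $(m,m)$ belong to this expression in some
structure. Then no pair in $\varphi''_1,\dots,\varphi''_7$ starts at
a node $z$ with $(z,m) \in (p \cup q)c$. Let the rows be the
$c$-predecessors of $m$ with an incoming $p$-edge, and the columns
the $c$-successors of $m$ with an outgoing $p$-edge. The
construction of the tiling in Proposition~\ref{domino} goes through,
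since it applies the constraints only from such nodes $z$.

For decidability, we extend the networks of Section~\ref{secfive}.
Each pair $(u,u)$ now also has a label. It is a subset of $S$
containing no relation name, and projections occur only in these
labels. Read (N2), (N3), demands, and witnesses with $\leq$ in place
of $<$. Require in addition that $u \leq v$ and $f \in \lambda(u,v)$
imply $\pi_1(f) \in \lambda(u,u)$ and $\pi_2(f) \in \lambda(v,v)$,
as far as these belong to $S$. Each $\pi_1(f) \in \lambda(u,u)$
gives a new demand $(u,u,\pi_1(f))$, witnessed by any $w \geq u$
with $f \in \lambda(u,w)$; dually for $\pi_2$. As in
Lemma~\ref{network}, the labels of a saturated network are then the
true values of the subexpressions.

Let $\alpha$ and $\omega$ be names outside the vocabulary $\Gamma$
of $e$. We use the levels $\{0,\dots,d+j-1\} \cup \{5\}$. For $j=2$,
take networks for $\alpha e\omega$ in which no name of $\Gamma$
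labels a pair involving $\bot$ or $\top$. For $j=1$, take networks
for $e\omega$ with this restriction at $\top$ only. The
$\Gamma$-edges of such a saturated network form a model of $e$ of
depth at most $d$. Conversely, let $(x,y) \in e(I)$ with $I$ of
depth at most $d$. Add a new greatest element $\top$, with an edge
$y \edge\omega \top$. For $j=2$, also add a new least element
$\bot$, with an edge $\bot \edge\alpha x$. For $j=1$, instead let
$\bot=x$ and discard the nodes not reachable from $x$; this changes
no value on the remaining nodes. Assigning levels and labels as in
Lemma~\ref{network}, with longest chains from $\bot$ in place of
walks, gives a saturated network of the required kind.

Lemma~\ref{good} remains valid if each element of $U$ carries its
label $\lambda(u,u)$ as a further component, taken from $N_0$ for
$\bot$ and $\top$. In Proposition~\ref{finite}, let (P2) also cover
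the demands $(u,u,\pi_2(f))$, and (P3) the demands $(u,u,\pi_1(f))$.
The new network conditions involve at most two comparable points, so
they are inherited from the good sets.

To meet a demand of points $(u,A) \preceq (v,B)$, again take the
witness $w$ from $A$ or $B$ whenever (P2) or (P3) provides one. If
$w$ is $u$ or $v$, use the corresponding point. Otherwise define $C$
as before, with $C=\{\bot,w,\top\}$ unless $\lev w \in \{2,3\}$.
Condition (O2) requires $w \in B$ only if $\lev w=1$ and $\lev v=2$.
The demand is then of the form $(\bot,v,fg)$ or $(v,v,\pi_2(f))$, so
(P2) did provide $w$. The case of (O3) is dual. The elimination
procedure of Proposition~\ref{upper} is unchanged.
\end{proof}

The expression $e_D$ uses intersection, and eliminating it from
$\varphi_6$ and $\varphi_7$ raises the degree to three. The role of
intersection in $\dat$ was brought up in \cite{tvz}. At bounded
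depth it is decisive.

\begin{theorem} \label{nocap}
For $\dat$ expressions without intersection, finite and unrestricted
satisfiability at depth $d$ coincide for every $d$. They are
decidable, even when $d$ is part of the input.
\end{theorem}
\begin{proof}
Let $(x,y) \in e(I)$ with $I$ of depth at most $d$. We construct a
model of computably bounded size and depth at most $d$.

Descend the syntax tree of $e$, starting with the pair $(x,y)$. At a
union, continue with an operand containing the current pair. At a
composition, choose an intermediate node and continue with both
operands. At a difference, continue with the left operand only. Let
$K$ consist of $x$, $y$, and the chosen nodes, so that $|K| \leq
|e|+2$.

We take the quotient of $I$ by backward bisimilarity, as in the
index structures of \cite{ms}, keeping the nodes of $K$ apart. Let
$\kappa(z)=z$ for $z \in K$, and $\kappa(z)=*$ otherwise. By
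recursion on the length of the longest walk ending in $z$, define
$$ \tau(z) = \bigl(\kappa(z),\ \{(a,\tau(z')) \mid z' \edge a z\}\bigr). $$
Then $\tau$ takes at most $T_d$ values, where $T_0=|K|+1$ and
$T_{i+1}=T_0\,2^{|\Gamma|T_i}$. Let $J$ have an edge $\tau(z') \edge
a \tau(z)$ for every edge $z' \edge a z$ of $I$.

Say that an expression $g$ \emph{lifts} if, whenever $(t,\tau(z))
\in g(J)$, there is a node $z'$ with $\tau(z')=t$ and $(z',z) \in
g(I)$. Relation names lift by the definition of $\tau$. Lifting is
preserved by union, and by composition, where we lift the right
factor first. If $g$ lifts and $h$ has no difference operator, then
$g-h$ lifts, because the homomorphism $\tau$ maps $h(I)$ into
$h(J)$. So every intersection-free expression $g$ of degree at most
one lifts. Taking $g=\Gamma^{d+1}$ shows that $J$ has depth at most
$d$. Moreover, a node $u \in K$ is the only preimage of $\tau(u)$.
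Hence for all such $g$ and all $u,v \in K$,
$$ (u,v) \notin g(I) \quad \text{implies} \quad
(\tau(u),\tau(v)) \notin g(J). $$

Now retrace the descent from the leaves upward. Whenever we visited
$f$ with the pair $(u,v)$, we get $(\tau(u),\tau(v)) \in f(J)$. At a
difference this uses the displayed implication, as the right operand
has degree at most one. In particular $e(J)$ is nonempty.
\end{proof}

\section{Representability of nilpotent algebras} \label{secrep}

Let $A$ be a finite algebra, given by its tables, in the signature
$(0,\cup,\cap,-,\cdot)$ or $(0,\cup,\cdot)$. A \emph{representation}
of $A$ is an injective homomorphism into the algebra of all binary
relations on some set, with $0$ read as the empty relation. It is
\emph{finite} if that set is. We call $A$ \emph{$m$-nilpotent} if
all products of $m$ elements equal $0$.

\begin{theorem} \label{rep}
Fix $m \geq 2$, and consider finite $m$-nilpotent algebras.
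\begin{enumerate}
\item In the signature $(0,\cup,\cap,-,\cdot)$ with $m \leq 6$,
representability is decidable and implies finite representability.
\item In the signature $(0,\cup,\cdot)$, the same holds for every $m$.
\item In the signature $(0,\cup,\cap,-,\cdot)$ with $m \geq 7$,
representability and finite representability differ, and both are
undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $d=m-1$. For the first two items, use the elements of $A$ as the
vocabulary $\Gamma$. Let $\beta$ be the union of the relation name
$0$ and all expressions $(a \circ b)-c$ and $c-(a \circ b)$, where
$\circ$ is a binary operator of the signature and $a \circ b=c$
holds in $A$. The map $a \mapsto a^I$ is a homomorphism iff
$\beta(I)$ is empty. For distinct $a,b \in A$ let
$$ e_{a,b} = ((a-b) \cup (b-a)) - \bigcup_{0 \leq i,j \leq d}
\Gamma^i \beta\, \Gamma^j, $$
where factors $\Gamma^0$ are omitted.

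A representation of $A$ has depth at most $d$, and is a model of
every $e_{a,b}$. Conversely, suppose each $e_{a,b}$ is satisfiable
at depth $d$. Then $(x,y) \in e_{a,b}(I)$ for some finite $I$ of
depth at most $d$. For the first item this follows from
Theorem~\ref{main}. For the second it follows from
Theorem~\ref{nocap}, since $e_{a,b}$ then has degree two and no
intersection. By Lemma~\ref{local} we may take $I=I[x,y]$. Every
node now lies on a walk from $x$ to $y$, so $\beta(I)$ is empty.
Thus $I$ gives a homomorphism separating $a$ from $b$. The disjoint
union of these structures is a finite representation. The same two
theorems let us decide whether all $e_{a,b}$ are satisfiable at
depth $d$.

For the third item, let $I$ be any structure over $\Gamma$ of depth
at most $d$. Write $u<v$ if there is a nonempty walk from $u$ to
$v$. In the spirit of the bisimulations of \cite{fletcher}, define
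the type of a pair $u<v$ by
$$ \operatorname{tp}(u,v) = \bigl(\{a \mid u \edge a v\},\
\{(\operatorname{tp}(u,w),\operatorname{tp}(w,v)) \mid u<w<v\}\bigr). $$
The recursion is on the length of the longest walk from $u$ to $v$.
There are at most $M_d$ types, where $M_1=2^{|\Gamma|}$ and
$M_{h+1}=2^{|\Gamma|+M_h^2}$. By induction on $f$, the type of
$(u,v)$ determines whether $(u,v) \in f(I)$. Hence the relations
$f(I)$ form an $m$-nilpotent algebra with at most $2^{M_d}$
elements.

It follows that $e$ is (finitely) satisfiable at depth $d$ iff $e$
takes a nonzero value in some (finitely) representable $m$-nilpotent
algebra with at most $2^{M_d}$ elements. All algebras within this
bound can be listed. A test for (finite) representability would
therefore decide (finite) satisfiability at depth $d$. Likewise, if
the two notions of representability agreed, so would the two notions
of satisfiability. Both contradict Theorem~\ref{main}.
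\end{proof}

\begin{remark}
For fixed $\Gamma$ and $d$, the types that occur in (finite)
structures form a fixed finite set, on which any expression can be
evaluated. Satisfiability is then decidable. So the reduction to a
single relation name in \cite{tvz} can have no counterpart at a
fixed depth, and the vocabulary must be allowed to grow in
Theorem~\ref{main}. \qed
\end{remark}

\section{Conclusion} \label{secconcl}

A DA expression can enforce an endless zigzag within depth three,
and a grid within twice that depth. Below depth six, every walk
through a node is either short before it or short after it, and
this is enough to assemble a finite model from small pieces.

We have not determined the complexity of the problem in
Theorem~\ref{nocap}. Our bound on the models is a tower of
exponentials whose height grows with the depth. It would also be
interesting to locate the threshold for union, composition, and full
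complement, where Lemma~\ref{local} fails although inverse is still
absent.

\begin{thebibliography}{MMS15}

\bibitem[AGN97]{agn}
H.~Andr\'eka, S.~Givant, and I.~N\'emeti.
\newblock {\em Decision Problems for Equational Theories of Relation Algebras}.
\newblock Memoirs of the AMS, volume 126, 1997.

\bibitem[Ber66]{berger}
R.~Berger.
\newblock {\em The Undecidability of the Domino Problem}.
\newblock Memoirs of the AMS, number 66, 1966.

\bibitem[CL94]{chenlin}
C.-C. Chen and I-P. Lin.
\newblock The complexity of propositional modal theories and the
complexity of consistency of propositional modal theories.
\newblock In {\em Logical Foundations of Computer Science}, LNCS 813.
Springer, 1994.

\bibitem[F$^+$12]{fletcher}
G.H.L. Fletcher, M.~Gyssens, D.~Leinders, J.~Van~den Bussche,
D.~Van~Gucht, and S.~Vansummeren.
\newblock Similarity and bisimilarity notions appropriate for
characterizing indistinguishability in fragments of the calculus of
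relations.
\newblock arXiv:1210.2688, 2012.

\bibitem[GK72]{gk}
Yu. Gurevich and I.~Koryakov.
\newblock Remarks on Berger's paper on the domino problem.
\newblock {\em Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem[H$^+$18]{hellings}
J.~Hellings et~al.
\newblock Comparing downward fragments of the relational calculus with
transitive closure on trees.
\newblock arXiv:1803.01390, 2018.

\bibitem[HH02]{hh}
R.~Hirsch and I.~Hodkinson.
\newblock {\em Relation Algebras by Games}.
\newblock North-Holland, 2002.

\bibitem[HJ12]{hj}
R.~Hirsch and M.~Jackson.
\newblock Undecidability of representability as binary relations.
\newblock {\em Journal of Symbolic Logic}, 77(4):1211--1244, 2012.

\bibitem[HJ\v{S}24]{hjs}
R.~Hirsch, M.~Jackson, and J.~\v{S}emrl.
\newblock Minimal signatures with undecidability of representability by
binary relations.
\newblock arXiv:2410.15906, 2024.

\bibitem[HKN22]{hkn}
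J.~Hubi\v{c}ka, M.~Kone\v{c}n\'y, and J.~Ne\v{s}et\v{r}il.
\newblock All those EPPA classes (strengthenings of the Herwig--Lascar
theorem).
\newblock {\em Transactions of the AMS}, 375, 2022.

\bibitem[HMS08]{hms}
I.~Hodkinson, A.~Montanari, and G.~Sciavicco.
\newblock Non-finite axiomatizability and undecidability of interval
temporal logics with C, D, and T.
\newblock In {\em Proceedings Computer Science Logic}, 2008.

\bibitem[KMW62]{kmw}
A.S. Kahr, E.F. Moore, and H.~Wang.
\newblock Entscheidungsproblem reduced to the $\forall\exists\forall$ case.
\newblock {\em Proceedings of the National Academy of Sciences},
48:365--377, 1962.

\bibitem[Mad83]{maddux}
R.D. Maddux.
\newblock A sequent calculus for relation algebras.
\newblock {\em Annals of Pure and Applied Logic}, 25:73--101, 1983.

\bibitem[MMS15]{mms}
A.~Montanari, E.~Mu\~noz-Velasco, and G.~Sciavicco.
\newblock Undecidability of chop.
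\newblock In {\em Proceedings International Symposium on Temporal
Representation and Reasoning}, 2015.

\bibitem[MS99]{ms}
T.~Milo and D.~Suciu.
\newblock Index structures for path expressions.
\newblock In {\em Proceedings 7th International Conference on Database
Theory}, 1999.

\bibitem[Nak19]{nakamura}
Y.~Nakamura.
\newblock The undecidability of FO3 and the calculus of relations with
just one binary relation.
\newblock In {\em Proceedings ICLA}, 2019. Corrected long version:
arXiv:2610.35770.

\bibitem[Neu15]{neuzerling}
M.~Neuzerling.
\newblock Undecidability of representability for lattice-ordered
semigroups and ordered complemented semigroups.
\newblock arXiv:1503.03192, 2015.

\bibitem[Pra79]{pratt}
V.~Pratt.
\newblock Models of program logics.
\newblock In {\em Proceedings 20th Symposium on Foundations of Computer
Science}, 1979.

\bibitem[Tar41]{tarski}
A.~Tarski.
\newblock On the calculus of relations.
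\newblock {\em Journal of Symbolic Logic}, 6:73--89, 1941.

\bibitem[TG87]{tg}
A.~Tarski and S.~Givant.
\newblock {\em A Formalization of Set Theory Without Variables}.
\newblock American Mathematical Society, 1987.

\bibitem[TVZ14]{tvz}
T.~Tan, J.~Van~den Bussche, and X.~Zhang.
\newblock Undecidability of satisfiability in the algebra of finite
binary relations with union, composition, and difference.
\newblock arXiv:1406.0349, 2014.

\end{thebibliography}
\end{document}
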